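\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\def\etal{{\em et al. }}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EFCT}{\mathrm{E[FCT]}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\qedbox}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{SRPT vs fairness for single-class bursts:\\ the cost of burst length variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shortest remaining processing time first (SRPT) scheduling can lose to processor sharing (PS) when bursts of small flows compete with a separate class of larger flows. This paper shows that no second class is needed and that the loss is unbounded. We consider a link receiving a Poisson process of bursts whose flow sizes are independent and have one common atomless distribution. When the flows of a burst follow each other without pause, we derive a formula for the mean flow completion time under SRPT, with three main consequences. The mean is finite if and only if the burst length $K$ satisfies $\E[K\ln K]<\infty$. If $K$ has a regularly varying tail with exponent $\alpha\in(1,2)$ and flow sizes have a finite moment of order greater than $1/(2-\alpha)$, the ratio of SRPT to PS tends to $1/(\alpha-1)$ in heavy traffic. The worst ratio for bursts of at most $M$ flows is asymptotically $\frac14\ln M$. When flows have finite variance and are separated by independent pauses with any given finite-mean distribution, we prove that the ratio is still unbounded over loads and burst length distributions.
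\end{abstract}

\section{Introduction}

The case for size-based flow scheduling rests on the optimality of the shortest remaining processing time first (SRPT) policy for arrivals that do not depend on the schedule \cite{Schrage1968}. Roberts and Rossi \cite{Roberts2022} point out that datacenter flows violate this assumption, since they come in \emph{bursts} where each flow waits for its predecessor to finish. They simulate the partly-open model of Schroeder \etal \cite{Schroeder2006} and find that SRPT can be worse than processor sharing (PS) when bursts of small flows compete with a second class of larger flows. With a single class, SRPT wins in all their reported experiments, and they argue informally that it should approach PS as bursts get longer.

This leaves a natural question. Is SRPT safe when all flow sizes are drawn independently from one distribution and, if not, how much can it lose? Sizes then say nothing about the burst to which a flow belongs, so there is no class for the scheduler to discriminate against. Our objective is to show that SRPT can nevertheless lose by an arbitrarily large factor, and to identify the property of the traffic that is responsible.

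We assume throughout that the flow size distribution has no atoms. For \emph{back-to-back} bursts, with no pause between flows, we express the difference between SRPT and PS as a covariance term, whose sign is governed by the burst length, minus a gain due to knowing sizes. SRPT always wins if the burst length has a nondecreasing hazard rate. On the other hand, with a power law burst length of exponent $\alpha\in(1,2)$ and sufficiently light flow sizes, it loses by exactly $1/(\alpha-1)$ in heavy traffic. We also determine the limit for long bursts, which is generally not PS, and the sharp growth rate of the worst case. A separate argument shows that, for flow sizes of finite variance, no fixed finite-mean distribution of pauses keeps the loss bounded.

The closest analytical work is that of Scully \etal \cite{Scully2018}, whose general formula for age-based priority policies is our starting point for back-to-back bursts. It does not apply when there are pauses. The same authors analyse the optimal policy for multistage jobs \cite{Scully2018b}, which uses the stage a job has reached and so needs information that a per-flow scheduler lacks. Lindermayr \etal \cite{Lindermayr2026} study SRPT applied to the current operation of a multistage job and prove an $\Omega(\log n)$ lower bound on its competitive ratio for $n$ jobs. There the sizes and arrival times are adversarial and the benchmark is the offline optimum. Here sizes are i.i.d., arrivals are Poisson and the benchmark uses no size information at all. Van den Berg and Boxma \cite{Berg1991} show that a first come first served feedback queue with many short exponential visits does converge to PS. Lin \etal \cite{Lin2011} give the heavy traffic behaviour of SRPT without bursts.

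The next section defines the model. Sec.~\ref{sec:b2b} presents the formula for back-to-back bursts and Sec.~\ref{sec:compare} uses it to compare SRPT and PS. Pauses are treated in Sec.~\ref{sec:intervals}. All proofs are in the appendices.

\section{Single-class burst traffic}

\subsection{Queuing model}

Bursts arrive at a link of unit capacity as a Poisson process of rate $\lambda$. A burst consists of $K\ge1$ flows, where the \emph{burst length} $K$ has finite mean. Its first flow is issued on arrival. Each later flow is issued after an \emph{inactivity interval} that begins when the previous flow completes. Flow sizes are distributed like $X$, with $\E[X]=1$ and a distribution $F=1-\Fb$ that has no atoms. Intervals are distributed like $Z\ge0$, with finite mean. All burst lengths, sizes and intervals are independent, and the load is $\rho=\lambda\E[K]\in(0,1)$. Bursts are back-to-back if $Z=0$.

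SRPT serves the issued flow of least remaining size, preemptively. We write $\EFCT$ for its long-run mean flow completion time, measured from issue to completion. The system is regenerative (Lemma~\ref{lem:regen} in Appendix B), so this mean exists, though it may be infinite.

Under PS the model is a network of symmetric queues and the mean completion time is $1/(1-\rho)$, whatever the distributions of $K$, $X$ and $Z$ \cite[Ch.~3]{Kelly1979}. The quantity of interest is therefore the ratio
$$R=(1-\rho)\,\EFCT .$$
SRPT is worse than PS when $R>1$.

\subsection{Flows wait for records}
\label{sec:records}

The following intuition is not used in the proofs but explains the results. Suppose an isolated flow meets one long back-to-back burst. It cannot start until the burst issues a flow larger than itself. The probability that it exceeds the next $k$ flows of the burst is $1/(k+1)$ for any atomless $F$. This is the classical waiting time for a record, which has infinite mean \cite[Sec.~I.5]{Feller1971}. A burst of $M$ flows thus imposes a mean delay of order $\ln M$, while under PS it would only halve the rate of the isolated flow.

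\section{Back-to-back bursts}
\label{sec:b2b}

\subsection{Mean completion time}

Let $J$ and $J'$ be the numbers of flows that precede and follow a typical flow in its burst, so that $\Pr[J=i,J'=j]=\Pr[K=i+j+1]/\E[K]$. Define
$$\psi(z)=\E[z^J]=\frac{1-\E[z^K]}{\E[K](1-z)},\qquad
g(z)=\E[z^{J+J'}]=\frac{\E[Kz^{K-1}]}{\E[K]} .$$
Since $J$ and $J'$ have the same distribution, $g-\psi^2=\mathrm{Cov}(z^J,z^{J'})$. Let
$$m(x)=\E[X;X\le x],\qquad n_i(x)=\E[\min(X,x)^i].$$
In integrals over $x$, the functions $m$, $n_i$ and $\Fb$ are evaluated at $x$, while $\psi$, its derivative $\psi'$ and $g$ are evaluated at $z=F(x)$.

\begin{theorem}
\label{th:exact}
For back-to-back bursts,
\begin{equation}
\label{eq:main}
\EFCT=\frac1{1-\rho}+\rho\int
\frac{(g-\psi^2)\left(n_1m/\Fb+n_2/2\right)-\psi^2\,(xn_1-n_2/2)}{(1-\rho m\psi)^2}\,dF(x).
\end{equation}
This is finite if and only if $\E[K\ln K]<\infty$.
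\end{theorem}

The finiteness condition involves neither the load nor the flow sizes. SRPT can have an infinite mean on a lightly loaded link carrying bounded flows.

The second term in the numerator always favours SRPT, since $n_2\le xn_1$. It is the only term when $K=1$, and (\ref{eq:main}) is then a form of the Schrage--Miller formula \cite{Schrage1966}. The first term counts against SRPT when a burst that has already lasted long tends to last longer still.

\begin{corollary}
\label{cor:ifr}
For back-to-back bursts, if the hazard rate $\Pr[K=k\mid K\ge k]$ is nondecreasing, then $R<1$ for every $F$ and every load. This includes constant and geometric burst lengths.
\end{corollary}

\subsection{An example}

Extreme distributions are not needed to reverse the comparison. Let sizes be uniform on $[1-\epsilon,1+\epsilon]$ and let $\epsilon\to0$, so that $x$, $n_1$ and $n_2$ are replaced by 1 and $m$ by $z$. Then (\ref{eq:main}) gives $\EFCT=1+c\rho+O(\rho^2)$ with
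$$c=\frac1{2\E[K]}+\int_0^1\frac{\psi(1-\psi)}{1-z}\,dz,$$
to be compared with $c=1$ for PS. If a fraction $w$ of flows belong to geometric bursts of mean $\mu$ and the others arrive singly, the integral equals $w^2(1-1/\mu)+w(1-w)\ln\mu$. The values $\mu=33.75$ and $w=108/131$ give a burst length with mean 5 and squared coefficient of variation 10, the moments used in \cite{Roberts2022}. They yield $c\approx1.27$. Exactly constant sizes, also simulated in that paper, lie outside our model because they produce no records.

\section{Comparative performance}
\label{sec:compare}

\subsection{Heavy traffic}

\begin{theorem}
\label{th:heavy}
For back-to-back bursts, fix the distributions of $K$ and $X$ and let $\rho\uparrow1$.
\begin{enumerate}
\item[(i)] Suppose $\E[K^2]<\infty$ and let $\kappa=\E[K(K-1)]/(2\E[K])$. If the support of $F$ has a finite right endpoint $x^*$, then
$$R\to\frac{\E[X^2]/2+\kappa}{x^*+\kappa}<1.$$
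Otherwise $R\to0$.
\item[(ii)] Suppose $\Pr[K>k]$ is regularly varying of index $-\alpha$, with $1<\alpha<2$. If $\E[X^\beta]<\infty$ for some $\beta>1/(2-\alpha)$, then
$$R\to\frac1{\alpha-1}>1.$$
If instead $\Fb$ is regularly varying of index $-\beta$, with $1<\beta<1/(2-\alpha)$, then $R\to0$.
\end{enumerate}
\end{theorem}

For Weibull or lognormal sizes, SRPT is thus better than PS by an unbounded factor when burst lengths have finite variance. When they have a power law tail with $1<\alpha<2$ it is worse, by a factor that does not depend on $F$. If both tails are power laws, the limit jumps from 0 to $1/(\alpha-1)$ across the curve $\beta(2-\alpha)=1$.

Activity periods with exponent $\alpha\in(1,2)$ are the classical explanation of self-similar traffic, the Hurst parameter being $H=(3-\alpha)/2$ \cite{Willinger1997}. In these terms the loss factor is $1/(2-2H)$, which equals 5 for $H=0.9$.

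\subsection{Long bursts}

We next fix the load and scale up the burst length.

\begin{theorem}
\label{th:long}
For back-to-back bursts, let $K=\lceil \ell S\rceil$, where $S>0$ and $\E[S\ln(1+S)]<\infty$. Let $Y_1,Y_2,\dots$ be i.i.d. with density $\Pr[S>t]/\E[S]$ and let $T_k=Y_1+\dots+Y_k$. As $\ell\to\infty$ with $\rho$ and $F$ fixed,
$$\EFCT\to 1+\sum_{k\ge1}c_k\rho^k,\qquad c_k=k\,\E\left[\ln\frac{T_{k+1}}{T_k}\right].$$
\end{theorem}

The limit is insensitive to the flow size distribution but not to the shape of the burst length distribution. PS corresponds to $c_k=1$ for all $k$.

\begin{corollary}
\label{cor:long}
The limit in Theorem~\ref{th:long} has the following properties.
\begin{enumerate}
\item[(i)] It equals $1/(1-\rho)$ for all $\rho$ if and only if $S$ is exponential.
\item[(ii)] It exceeds $1/(1-\rho)$ at every load if $S$ is not exponential and $\E[S-t\mid S>t]$ is nondecreasing in $t$.
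\item[(iii)] At every load it is minimized by constant $S$.
\end{enumerate}
\end{corollary}

Part (ii) covers hyperexponential $S$, for which $K$ is a mixture of geometric distributions. The convergence to PS anticipated in \cite{Roberts2022} is therefore exceptional, at least for back-to-back bursts. For constant $S$ the first coefficients are $0.886$, $0.903$ and $0.922$, and numerical evaluation of the series puts the largest gain over PS at about 6\%, near load 0.7. By (iii), no other $S$ offers more.

\subsection{Worst case}

The logarithmic delay of Sec.~\ref{sec:records} turns out to be the worst possible order of growth.

\begin{theorem}
\label{th:worst}
For back-to-back bursts with $K\le M$, we have $R\le\frac14\ln M+5$. For every fixed $F$, the supremum of $R$ over loads and over distributions of $K\le M$ is $(\frac14+o(1))\ln M$ as $M\to\infty$.
\end{theorem}

\section{Bursts with inactivity intervals}
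\label{sec:intervals}

One might expect inactivity intervals to remove the problem. A burst now leaves the link after every flow, and a waiting flow can use the gap without waiting for a record. This protection fails at high load, however large the mean interval.

\begin{theorem}
\label{th:intervals}
Fix any atomless flow size distribution with finite variance and any interval distribution with finite mean. For every $A$ there is a load $\rho<1$ and a burst length distribution for which $R>A$. The burst length can be taken to be a mixture of the constant 1 and a geometric distribution.
\end{theorem}

This covers the Weibull sizes and exponential intervals of \cite{Roberts2022}. The reason it holds is that the gaps left by a long burst are filled by other small flows. Suppose a very large flow does get through during a gap. The backlog that builds up behind it starts a nearly critical busy period. We show that the long burst must, on average, issue many flows before that period can end. Since long bursts issue flows at a fixed overall rate, such events are rare. Large flows therefore accumulate. Each of many size ranges holds a number of flows comparable to the entire PS queue, and summing over the ranges gives the result.

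\section{Conclusion}

Drawing all flow sizes from one distribution does not make SRPT safe when flows occur in bursts. For back-to-back bursts with atomless sizes, the comparison with PS is governed by the dependence between the past and future length of a burst. A nondecreasing hazard rate ensures that SRPT wins. Variable lengths can make it lose by a factor logarithmic in the maximum length or, in heavy traffic with sufficiently light flow sizes, by a factor fixed by the tail exponent. These results add to the case for fairness made in \cite{Roberts2022}, and they suggest that the distribution of burst lengths should be measured as carefully as that of flow sizes.

The exact results, Theorems~\ref{th:exact} to~\ref{th:worst}, are proved only for back-to-back bursts. With inactivity intervals we have shown that the loss is unbounded but have not determined its growth rate. In particular, we do not know whether the limit $1/(\alpha-1)$ or the $K\ln K$ criterion remains valid in that setting.

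\section*{Appendix A: back-to-back bursts}

We repeatedly use $g=\psi-(1-z)\psi'$, $0\le g\le\psi\le1$, $m\le n_1\le1$ and $n_2\le xn_1$. Write $y=m\psi$. As a function of $x$ it is continuous and nondecreasing from 0 to 1, with
$$dy=(x\psi+m\psi')\,dF .$$

We need the following result of Scully \etal \cite[Th.~5.5]{Scully2018}. Consider a stable preemptive M/G/1 queue that serves the job of least rank, where the rank is a function of the job's i.i.d. descriptor and its attained service, or age. For a level $x$, let $U_0(x)$ be the service a job receives before it completes or its rank first exceeds $x$. Let $U_1(x),U_2(x),\dots$ be the lengths of the later maximal age intervals on which its rank is at most $x$. Put
$$\rho(x)=\lambda\E[U_0(x)],\qquad V(x)=\frac\lambda2\sum_{i\ge0}\E[U_i(x)^2].$$
In the absence of ties, a job of size $s$ whose largest rank from age $a$ onwards is $w(a)$ has mean response time
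\begin{equation}
\label{eq:soap}
\frac{V(w(0))}{(1-\rho(w(0)))^2}+\int_0^s\frac{da}{1-\rho(w(a))}.
\end{equation}

\noindent\emph{Proof of Theorem~\ref{th:exact}.}
Regard a burst as one job. Its descriptor is its list of flow sizes and its rank is the remaining size of its current flow, a piecewise linear function of age. Ties have probability zero because $F$ has no atoms. The response time of the job is the sum of the completion times of its flows, so $\EFCT$ is the expectation of (\ref{eq:soap}) divided by $\E[K]$.

Flow $j+1$ contributes to $U_0(x)$ if it and its $j$ predecessors have size at most $x$. Hence
$$\rho(x)=\lambda\sum_{j\ge0}\Pr[K>j]F^jm=\rho y.$$
The intervals $U_i(x)$ are made of one piece of length $\min(X_j,x)$ from each flow $j$. Pieces $i<j$ lie in the same interval exactly when $X_{i+1},\dots,X_j\le x$. Expanding the squares and using $\E[(K-d)^+]=\E[K]\Pr[J\ge d]$, we find
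$$V(x)=\lambda\Big(\E[K]\frac{n_2}2+n_1m\sum_{d\ge1}\E[(K-d)^+]F^{d-1}\Big)
=\rho\Big(\frac{n_2}2+n_1m\frac{1-\psi}{\Fb}\Big).$$

The rank $w(0)$ is the size of the largest flow in the burst and has distribution $\E[K]\,g\,dF$. We have $w(a)\le x$ when the current remaining size and all later sizes are at most $x$. The expected measure of this set of ages is $\E[K]\Gamma(x)$, where $\Gamma=n_1\psi$. Consequently,
\begin{equation}
\label{eq:positive}
\EFCT=\int\frac{d\Gamma}{1-\rho y}
+\rho\int\Big(\frac{n_2}2+n_1m\frac{1-\psi}{\Fb}\Big)\frac{g\,dF}{(1-\rho y)^2}.
\end{equation}
Integration by parts turns the first term into $1/(1-\rho)-\rho\int\Gamma\,dy/(1-\rho y)^2$. Substituting $dy$ and $\psi'=(\psi-g)/\Fb$ gives
\begin{equation}
\label{eq:diff}
\EFCT=\frac1{1-\rho}+\rho\int\frac{n_1m(g-\psi^2)/\Fb+n_2g/2-xn_1\psi^2}{(1-\rho y)^2}\,dF,
\end{equation}
which rearranges to (\ref{eq:main}).

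In (\ref{eq:positive}), the first term and the term in $n_2\le x$ are finite. The factor $n_1mg/(1-\rho y)^2$ is bounded, and is bounded away from zero where $F\ge1/2$. So $\EFCT$ is finite if and only if
$$\int_0^1\frac{1-\psi(z)}{1-z}\,dz=\E\Big[\sum_{d=1}^J\frac1d\Big]<\infty.$$
As $\Pr[J=j]=\Pr[K>j]/\E[K]$, this is equivalent to $\E[K\ln K]<\infty$. \qedbox

\noindent\emph{Proof of Corollary~\ref{cor:ifr}.}
The hypothesis makes $\Pr[J'\ge j\mid J=i]=\Pr[K>i+j]/\Pr[K>i]$ nonincreasing in $i$. Thus $\E[z^{J'}\mid J=i]$ is nondecreasing in $i$ while $z^i$ is nonincreasing, and $\mathrm{Cov}(z^J,z^{J'})\le0$. The integrand in (\ref{eq:main}) is then strictly negative. \qedbox

\noindent\emph{Proof of Theorem~\ref{th:heavy}.}
Let $x^*\le\infty$ be the right endpoint of the support of $F$, and multiply (\ref{eq:positive}) by $1-\rho$. The first term tends to zero by dominated convergence, because $y<1$ almost everywhere for $d\Gamma$. The second term is
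$$\int q(x)\,\frac{\rho(1-\rho)\,dy}{(1-\rho y)^2},\qquad
q=\frac{\left(n_2/2+n_1m(1-\psi)/\Fb\right)g}{x\psi+m\psi'}.$$
The measure integrating $q$ has total mass $\rho$. For $x_0<x^*$, both its mass and the integral of $q$ over $[0,x_0]$ are $O(1-\rho)$. Since $n_1$, $m$, $g$ and $\psi$ tend to 1 as $x\uparrow x^*$, it follows that
\begin{equation}
\label{eq:limit}
\lim_{\rho\uparrow1}R=\lim_{x\uparrow x^*}\frac{n_2/2+(1-\psi)/\Fb}{x+\psi'}
\end{equation}
whenever the right hand limit exists. If $x^*=\infty$, note that $n_2/x\le\E[X\min(X/x,1)]\to0$.

In case (i), both $(1-\psi)/\Fb$ and $\psi'$ tend to $\E[J]=\kappa$, which gives the two limits. The first is less than 1 because $\E[X^2]\le x^*$.

In case (ii), we use Karamata's theorems and the monotone density theorem \cite[Secs.~1.5--1.7]{Bingham1987}. The tail $\Pr[J>j]$ is regularly varying of index $1-\alpha$. Hence $(1-\psi(z))/(1-z)=\sum_j\Pr[J>j]z^j$ is regularly varying in $1-z$, of index $\alpha-2$. As $\psi'$ is monotone,
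$$\psi'(z)\sim(\alpha-1)\frac{1-\psi(z)}{1-z}\qquad(z\uparrow1).$$
If $\E[X^\beta]<\infty$ with $1/\beta<2-\alpha$, then $n_2\le x=O(\Fb^{-1/\beta})=o((1-\psi)/\Fb)$, and (\ref{eq:limit}) equals $1/(\alpha-1)$. If $\Fb$ is regularly varying of index $-\beta$ with $\beta(2-\alpha)<1$, then $(1-\psi)/\Fb$ is regularly varying in $x$ of index $\beta(2-\alpha)$. It is therefore $o(x)$ and (\ref{eq:limit}) equals 0. \qedbox

\noindent\emph{Proof of Theorem~\ref{th:long}.}
In (\ref{eq:diff}) we have $|n_2g/2-xn_1\psi^2|\le x\psi$ and $\psi\le\min(1,1/(\E[K]\Fb))$. These terms vanish in the limit by dominated convergence.

In the remaining term substitute $\Fb=s/\ell$, so that $dF/\Fb$ becomes $ds/s$ on $(0,\ell)$. For fixed $s$, we have $m,n_1\to1$ and
$$\psi\to\phi(s):=\frac{1-\E[e^{-sS}]}{s\E[S]}=\E[e^{-sY_1}],\qquad
g\to\frac{\E[Se^{-sS}]}{\E[S]}=\phi+s\phi'.$$
For domination, note that $|g-\psi^2|\le\mathrm{Var}(z^J)\le\psi(1-\psi)$ and that, for $\ell\ge1$,
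$$\psi\le\frac1{s\E[S]},\qquad
1-\psi\le\frac{\E[K\min(1,sK/\ell)]}{\E[K]}\le\frac{\E[(S+1)\min(1,s(S+1))]}{\E[S]}.$$
The first bound is integrable against $ds/s$ on $(1,\infty)$. The second is integrable on $(0,1)$ by the moment assumption. The limit of $\EFCT$ is thus
$$\frac1{1-\rho}+\rho\int_0^\infty\frac{\phi(1-\phi)+s\phi'}{(1-\rho\phi)^2}\frac{ds}s
=1+\rho\int_0^\infty\frac{\phi(1-\phi)}{(1-\rho\phi)^2}\frac{ds}s .$$
Expand $\rho\phi/(1-\rho\phi)^2=\sum_{k\ge1}k\rho^k\phi^k$. Frullani's integral then identifies the coefficients:
\begin{equation}
\label{eq:frullani}
\int_0^\infty\phi^k(1-\phi)\frac{ds}s
=\E\int_0^\infty\left(e^{-sT_k}-e^{-sT_{k+1}}\right)\frac{ds}s
=\E\Big[\ln\frac{T_{k+1}}{T_k}\Big].
\end{equation}
\qedbox

\noindent\emph{Proof of Corollary~\ref{cor:long}.}
By (\ref{eq:frullani}), $c_k/k$ is the moment of order $k-1$ of the image of the measure $\phi(1-\phi)\,ds/s$ under the decreasing map $\phi$. Measures on $[0,1]$ are determined by their moments, so $c_k=1$ for all $k$ exactly when this image is Lebesgue measure. This means $-s\phi'=\phi(1-\phi)$, or $\phi=1/(1+as)$ for some $a>0$. Equivalently $Y_1$, and hence $S$, is exponential. This proves (i).

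By symmetry,
$$c_k=-\frac k{k+1}\,\E\sum_{i=1}^{k+1}\ln\Big(1-\frac{Y_i}{T_{k+1}}\Big).$$
We use a majorization argument of Marshall \etal \cite{Marshall1967}. Suppose $Y_i=\gamma(Y_i')$, where the $Y_i'$ are i.i.d. and $\gamma$ is increasing and convex with $\gamma(0)=0$. Then $\gamma(t)/t$ is nondecreasing. For every $j$, the $j$ largest of $Y_1,\dots,Y_{k+1}$ therefore hold at least as large a share of their sum as the $j$ largest of the $Y_i'$ do of theirs. Since $-\ln(1-p)$ is strictly convex, $c_k$ is at least the coefficient $c_k'$ computed from the $Y_i'$. The inequality is strict unless $\gamma(Y_1')/Y_1'$ is almost surely constant.

For (ii), the hazard rate of $Y_1$ is $1/\E[S-t\mid S>t]$, so its cumulative hazard is concave and not linear. Take $\gamma$ to be its inverse and the $Y_i'$ unit exponentials, for which $c_k'=1$. For (iii), the distribution function of $Y_1$ is always concave. Take $\gamma$ to be its inverse and the $Y_i'$ uniform on $(0,1)$, which is the case $S=1$. \qedbox

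\noindent\emph{Proof of Theorem~\ref{th:worst}.}
In (\ref{eq:diff}), drop the term $-xn_1\psi^2$ and use $n_2g\,dF\le dy$, $g-\psi^2\le1-\psi$ and $y\le\psi$. This gives
$$R\le\frac32+\int_0^1\frac{\rho(1-\rho)(1-\psi)}{(1-\rho\psi)^2}\,\frac{dz}{1-z}.$$
Since $1-\rho\psi=(1-\rho)+\rho(1-\psi)$, the first fraction in the integral is at most $1/4$. The range $z\le1-1/M$ thus contributes at most $\frac14\ln M$. For $z\ge1-1/M$, the bound $J\le M-1$ implies
$$\frac{1-\psi}{1-z}\le\E[J]\le e\,\E[Jz^{J-1}]=e\psi'.$$
This range contributes at most $e\int\rho(1-\rho)\,d\psi/(1-\rho\psi)^2\le e$. The upper bound follows.

For the lower bound, fix $\rho$ and let $K\in\{1,M\}$, with a fraction $1-\rho$ of the flows in bursts of length $M$. Then
$$\psi(z)=\rho+(1-\rho)\frac{1-z^M}{M(1-z)},\qquad g\ge\rho.$$
On the range $(\ln M)/M\le\Fb\le1/\ln M$, we have $\psi\to\rho$ and $m,n_1\to1$ uniformly as $M\to\infty$. Restricting (\ref{eq:positive}) to this range yields
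$$\liminf_{M\to\infty}\frac R{\ln M}\ge\frac{\rho^2(1-\rho)^2}{(1-\rho^2)^2}=\frac{\rho^2}{(1+\rho)^2}.$$
This tends to $1/4$ as $\rho\uparrow1$. \qedbox

\section*{Appendix B: inactivity intervals}

\begin{lemma}
\label{lem:regen}
For $\rho<1$ and $\E[Z]<\infty$, the arrivals that find no burst in progress form a renewal process with finite mean spacing.
\end{lemma}

\noindent\emph{Proof.}
Start with an empty system. The link is idle for an expected fraction at least $1-\rho$ of $[0,t]$, and while it is idle every burst in progress is in an inactivity interval. Let $\Theta$ be the sum of the intervals of a burst and $\Sigma$ the sum of its flow sizes. Averaged over $[0,t]$, the expected number of bursts in an interval is at most $\lambda\E[\Theta]$. The expected number of these with $\Theta+\Sigma>c$ is at most $\lambda\E[\Theta;\Theta+\Sigma>c]$.

Choose $c$ large, independently of $t$. For an expected fraction at least $(1-\rho)/2$ of the time, there are then at most $c$ bursts in progress and each has $\Theta+\Sigma\le c$. From such a state the system is empty $c^2$ time units later if no burst arrives, which has probability $e^{-\lambda c^2}$. The long-run expected fraction of time spent empty is therefore positive. Empty periods have mean $1/\lambda$, so the claim follows from the elementary renewal theorem. \qedbox

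We now work with the stationary system and prove Theorem~\ref{th:intervals} in three steps.

\subsection*{Choice of traffic}

Let $\sigma^2=\E[X^2]\ge1$. Let $Q$ be a nonincreasing function with $\Fb(Q(u))=u$, and put
$$h(u)=\E[X;X>Q(u)]=\int_0^uQ(v)\,dv.$$
There is a sequence $u_0\to0$ along which $h(u_0)\le3u_0Q(u_0)$. Otherwise $(\ln h)'<1/(3u)$ almost everywhere near 0, which gives $h(u)\ge cu^{1/3}$ there for some $c>0$. This contradicts the Cauchy--Schwarz bound $h(u)\le\sigma\sqrt u$. All limits below are taken along this sequence.

Given $A>0$, fix an integer $I>512A$ and a constant $C\ge1$ such that
\begin{equation}
\label{eq:C}
\sigma\sqrt{32/C}+32A/C\le1/8 .
\end{equation}
Set $\delta=Ch(u_0)$ and $M=2^I/u_0$. The traffic is the superposition of \emph{singletons}, which are bursts of one flow arriving at rate $1-2\delta$, and \emph{long bursts}, which arrive at rate $\delta/M$ and have geometric length of mean $M$. Long bursts issue flows at overall rate $\delta$, and $\rho=1-\delta$.

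Fix $j\in\{0,\dots,I-1\}$ and write $u=2^{-j}u_0$ and $r=Q(u)$. Then $uM\ge1$ and
\begin{equation}
\label{eq:scales}
\frac{\delta}{3C2^I}\le ur\le h(u)\le\frac\delta C .
\end{equation}
Moreover $\delta\to0$, and $\delta r\to0$ because $ur^2\le\E[X^2;X>r]\to0$. As $F$ has mean 1 and no atoms, $\Fb(1)>0$. We may therefore assume $r\ge1$ and $\delta\le1/8$. Singletons of size at most $r$ have load $1-\eta=(1-2\delta)(1-h(u))$, where $2\delta\le\eta\le3\delta$.

\subsection*{Large flows rarely get through the gaps}

Say a flow is \emph{released at level $x$} when its remaining size decreases to $x$ from above. Just before such a release, the link holds no flow of remaining size at most $x$. In particular, a released flow must complete before the next release at the same level, so releases at level $x$ are at least $x$ apart.

Call a release at level $r$ a \emph{leak} if some long burst is in an inactivity interval just before it. Let $\nu$ be the rate of leaks.

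\begin{lemma}
\label{lem:leak}
$\nu=o(\delta/r)$.
\end{lemma}

\noindent\emph{Proof.}
Fix $B>\max(2,1/\Fb(1))$. An interval of length $Z$ contains at most $1+Z/r$ releases at level $r$, and intervals begin at rate at most $\delta$. Leaks falling in an interval longer than $Br$ thus have rate at most
\begin{equation}
\label{eq:longgaps}
\delta\,\E[1+Z/r;Z>Br]\le(2\delta/r)\,\E[Z;Z>B].
\end{equation}

Consider any other leak, at time $s$, and tag the oldest long burst that is then in an interval. Define the \emph{period} of the leak to run from $s$ until the link next holds no flow of remaining size at most $r$. Periods of distinct leaks are disjoint. Let $D$ be the number of flows the tagged burst issues during the period.

We condition on the history up to $s$. In this history each size is revealed when the flow is issued, each interval length when the interval begins, and the end of a burst when it occurs. The tagged burst then has a geometric number of further flows, of mean $M$. This number, the sizes of these flows, the intervals following them and the future singleton arrivals are independent and have their original distributions. We show that the conditional mean of $D$ is at least a deterministic quantity $d$ with $d/r\to\infty$.

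Let $\tau$ be the busy period of an M/G/1 queue with initial work $r$, fed by the singletons of size at most $r$ that arrive after $s$. The period lasts at least $\tau$. Put $b=3+2\E[Z]$. For an integer $k$ with $Br\le k\le1/(2u)$, let $x=Q(1/k)$, so that $1\le x<r$. Let $E_k$ be the event that:
\begin{itemize}
\item the tagged burst has at least $k+1$ further flows;
\item the first $k$ of these have size at most $x$;
\item the $k$ intervals following them have total length at most $2k\E[Z]$.
\end{itemize}
This event is independent of the singleton arrivals. By Markov's inequality and $k\le M/2$,
$$\Pr[E_k]\ge\tfrac12(1-1/M)^k(1-1/k)^k\ge\tfrac1{16}.$$

Suppose $E_k$ occurs and $D\le k$. Throughout the period, the tagged burst either has a flow of size at most $x$ at the link, or is in one of $k+1$ intervals of total length at most $Br+2k\E[Z]$. Releases at level $x$ can occur only in those intervals, and they are at least 1 apart. Their number is at most
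$$k+1+Br+2k\E[Z]\le bk.$$
Every singleton with size in $(x,r]$ that arrives during the period completes during the period, and so accounts for one of these releases. At most $bk$ such singletons can therefore arrive.

The number $\Pi$ of such singletons arriving in $(s,s+8bk^2]$ is Poisson with mean $(1-2\delta)(1/k-u)8bk^2\ge2bk$. The Chernoff bound gives $\Pr[\Pi\le bk]\le e^{-bk/4}$. We have just seen that $E_k$, $\tau>8bk^2$ and $\Pi>bk$ together force $D>k$. Hence, with $U=\sqrt{\tau/(8b)}$,
$$\Pr[D>k]\ge\tfrac1{16}\Pr[U>k]-e^{-bk/4}.$$
Sum over $Br\le k\le1/(2u)$, using $(U-a)^+\le U^2/a$ with $a=1/(2u)$, to obtain
\begin{equation}
\label{eq:D}
\E[D]\ge\tfrac1{16}\left(\E[U]-Br-1-2u\E[U^2]\right)-1.
\end{equation}
Since $\E[\tau]=r/\eta$, we have $2u\E[U^2]\le ur/\delta\le1$.

It remains to bound $\E[U]$ from below. The busy period transform is $\E[e^{-q\tau}]=e^{-r\theta}$, where $\theta>0$ solves
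$$q=\theta-(1-2\delta)\E[1-e^{-\theta X};X\le r].$$
The right hand side is at most $\eta\theta+\sigma^2\theta^2/2$. For $q\ge9\delta^2$ we have $\eta\le\sqrt q$, and this forces $\theta\ge\sqrt q/(2\sigma)$. If also $q\le r^{-2}$, it follows that $1-e^{-r\theta}\ge r\sqrt q/(4\sigma)$. Thus
$$\E[\sqrt\tau]=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-\E[e^{-q\tau}]}{q^{3/2}}\,dq
\ge\frac r{8\sigma\sqrt\pi}\ln\frac1{9\delta^2r^2}.$$
As $\delta r\to0$ and $r\ge1$, (\ref{eq:D}) gives the required bound $d$ with $d/r\to\infty$.

The periods are disjoint and each lies within one regeneration cycle. The sum of $D$ over the leaks of a cycle is therefore at most the number of flows issued by long bursts in that cycle. Taking expectations, the leaks under consideration have rate at most $\delta/d=o(\delta/r)$. Together with (\ref{eq:longgaps}), this gives $\limsup\nu r/\delta\le2\E[Z;Z>B]$. Let $B\to\infty$. \qedbox

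\subsection*{Large flows accumulate}

\noindent\emph{Proof of Theorem~\ref{th:intervals}.}
Suppose $R\le A$ all along the sequence. By Little's law, the number $N$ of flows at the link at time 0 satisfies $\E[N]\le A/\delta$. Put $t=1/(32u\delta)$.

Let $W$ be the service given during $[-t,0]$ to flows of size at most $r$ that belong to long bursts. By stationarity, $\E[W]=\delta(1-h(u))t$. Let $W'$ be the total size of the singletons of size at most $r$ that arrive in $[-t,0]$. It has mean at least $(1-3\delta)t$ and variance at most $\sigma^2t$. At most $rN$ of this work is unfinished at time 0, so
$$W\le t-W'+rN\le3\delta t+|W'-\E[W']|+rN.$$
Take expectations on $\{W>0\}$ and divide by $\delta t$:
$$1-h(u)\le3\Pr[W>0]+\sigma\sqrt{32u/\delta}+32Aur/\delta.$$
By (\ref{eq:scales}), $u/\delta\le ur/\delta\le1/C$ and $h(u)\le1/8$. With (\ref{eq:C}), we conclude that $\Pr[W>0]\ge1/4$.

During $[-t,t]$, the expected number of times a long burst either ends or issues a flow larger than $r$ is $2t\delta(1/M+u)\le1/8$. Let $G$ be the event that $W>0$ and that neither of these happens. Then $\Pr[G]\ge1/8$. On $G$ there is a long burst which, at each instant of $[0,t]$, is either in an interval or has a flow of size at most $r$ at the link. Every release at level $r$ during $(0,t]$ is then a leak.

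Let $P$ be the number of singletons with size in $(Q(u),Q(u/2)]$ that arrive during $(0,t]$. It is Poisson with mean $(1-2\delta)/(64\delta)$. None of these flows can leave without being released at level $r$. The number $N_j$ of singletons with original size in this range that are present at time $t$ therefore satisfies
$$\E[N_j]\ge\E[P\,1_G]-\nu t\ge\tfrac18\E[P]-\sqrt{\E[P]}-\nu t .$$
By Lemma~\ref{lem:leak} and (\ref{eq:scales}), $\nu t=o(1/(ur))=o(1/\delta)$. Hence $\E[N_j]\ge(1-o(1))/(512\delta)$.

The size ranges for $j=0,\dots,I-1$ are disjoint, and stationary means do not depend on the observation time. Summing over $j$ gives
$$A\ge\delta\E[N]\ge(1-o(1))\,I/512,$$
which contradicts the choice of $I$. \qedbox

\begin{thebibliography}{99}

\bibitem{Bingham1987}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Feller1971}
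W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, 2nd edition, 1971.

\bibitem{Kelly1979}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Lin2011}
M.~Lin, A.~Wierman, and B.~Zwart.
Heavy-traffic analysis of mean response time under shortest remaining processing time.
\emph{Performance Evaluation}, 68(10), 2011.

\bibitem{Lindermayr2026}
A.~Lindermayr, G.~Sch\"afer, J.~Schl\"oter, and L.~Stougie.
Online flow time minimization with gradually revealed jobs.
arXiv:2602.12716, 2026.

\bibitem{Marshall1967}
A.~W. Marshall, I.~Olkin, and F.~Proschan.
Monotonicity of ratios of means and other applications of majorization.
In O.~Shisha, editor, \emph{Inequalities}. Academic Press, 1967.

\bibitem{Roberts2022}
J.~Roberts and D.~Rossi.
Size-based scheduling vs fairness for datacenter flows: a queuing perspective.
arXiv:2203.12983, 2022.

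\bibitem{Schrage1968}
L.~Schrage.
A proof of the optimality of the shortest remaining processing time discipline.
\emph{Operations Research}, 16(3), 1968.

\bibitem{Schrage1966}
L.~Schrage and L.~Miller.
The queue M/G/1 with the shortest remaining processing time discipline.
\emph{Operations Research}, 14(4), 1966.

\bibitem{Schroeder2006}
B.~Schroeder, A.~Wierman, and M.~Harchol-Balter.
Open versus closed: a cautionary tale.
In \emph{Proc. NSDI}, 2006.

\bibitem{Scully2018b}
Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf.
Optimal scheduling and exact response time analysis for multistage jobs.
arXiv:1805.06865, 2018.

\bibitem{Scully2018}
Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf.
SOAP: one clean analysis of all age-based scheduling policies.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2(1), Article 16, 2018.

\bibitem{Berg1991}
J.~L. van~den Berg and O.~J. Boxma.
The M/G/1 queue with processor sharing and its relation to a feedback queue.
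\emph{Queueing Systems}, 9:365--402, 1991.

\bibitem{Willinger1997}
W.~Willinger, M.~S. Taqqu, R.~Sherman, and D.~V. Wilson.
Self-similarity through high-variability: statistical analysis of Ethernet LAN traffic at the source level.
\emph{IEEE/ACM Transactions on Networking}, 5(1), 1997.

\end{thebibliography}

\end{document}
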